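# Minimax and Admissible Estimation of Portfolio Weights with Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When returns follow a normal scale mixture, law-invariant convex risk measures all select the Markowitz portfolio, so each defines an estimator of the same weights. Zhou and Yuan (2026) showed that the most efficient spectral risk measure depends on the radial distribution and can be learned from data. We ask how much of this gain is available to a risk measure fixed in advance. An exact finite-sample formula for the estimated weights lets us treat general law-invariant convex criteria. We prove that conditional value-at-risk (CVaR) at level one half is minimax. At the minimum-variance target, its efficiency relative to the oracle is at least $2/\pi$ for every radial distribution, and no criterion guarantees more. At other targets we determine the whole minimax curve among differentiable criteria. The same rule attains it, and its lowest value is about $0.37$. We also prove that, at the minimum-variance target, a criterion that beats sample mean-variance optimization in one market must lose to it in another. This obstruction disappears under any prescribed bound on the standardized return density.

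## 1 Introduction

An adaptive procedure should be judged against the best procedure that does not adapt. In regression the second is often very good: one fixed convex criterion, the normal-scores dispersion, is at least as efficient as least squares for every regular error distribution (Chernoff and Savage, 1958; Jaeckel, 1972). Two questions therefore arise whenever an estimating criterion is learned from data. How close to the oracle can a single criterion stay, uniformly over the unknown distribution? And can a single criterion improve uniformly on the classical estimator? We answer both for the estimation of portfolio weights.

Our starting point is the work of Zhou and Yuan (2026). Under normal scale-mixture returns and a target-return constraint, they show that the empirical minimizer of a spectral risk measure has asymptotic covariance $\Sigma_{\rm common}+I\,\Sigma_\perp$, where only the scalar $I$ depends on the risk measure. They minimize $I$ separately for each radial distribution and prove that no single interior CVaR level is optimal. They also construct an adaptive estimator that attains the optimum. We reverse the order of choice: the risk measure is chosen first and the market second. We allow general law-invariant convex criteria, which matters because a nonspectral risk measure reweights quantiles according to the distribution it is applied to, and so might adapt automatically. There are three contributions.

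First, we derive the sampling distribution for this larger class. The distribution function of any linear combination of the estimated weights is an exact average of normal probabilities, at every sample size exceeding the number of assets. This gives an asymptotic lower bound for every criterion, and asymptotic normality under first-order differentiability and a growth condition.

Second, we solve the minimax problem. Let $I_D$ and $I_*$ be the covariance coefficients of a criterion $D$ and of the oracle. At the minimum-variance target,
$$
\max_D\ \inf_{\text{radial laws}}\ \frac{I_*}{I_D}=\frac2\pi ,
$$
and the maximum is attained by $\operatorname{CVaR}_{1/2}$. Among differentiable criteria, this rule is minimax simultaneously at every value of a scale-free index of the target return. We also show that a coherent risk measure has a positive efficiency guarantee exactly when it is dominated by some CVaR.

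Third, we show that the Chernoff–Savage phenomenon fails for portfolios. At the minimum-variance target, a criterion that is never less efficient than sample mean-variance optimization (MVO) is never more efficient either. The failure is global: for any prescribed bound on the standardized return density, we construct a deviation measure that strictly improves on MVO in every non-Gaussian market obeying the bound.

Several earlier studies compare particular criteria. Absolute-deviation portfolios were introduced by Konno and Yamazaki (1991). Lauprete, Samarov and Welsch (2002) and DeMiguel and Nogales (2009) use robust criteria to reduce estimation error under heavy tails. El Karoui, Lim and Vahn (2011) propose replacing empirical CVaR by MVO under ellipticity. Exact distributions of Gaussian MVO weights appear in Okhrin and Schmid (2006). Our worst-case formulation follows Huber (1964) and Gastwirth (1966), and optimization over monotone scores is developed for regression by Feng et al. (2024). To our knowledge, minimaxity and admissibility over the class of law-invariant convex portfolio criteria have not been studied.

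Some of our techniques have familiar sources. The exact formula combines Huber's device of locating a convex minimizer by the sign of a derivative with the leave-one-predictor-out idea of El Karoui et al. (2013). The minimax bound uses the fundamental function of a rearrangement-invariant norm (Bennett and Sharpley, 1988). The admissibility proof follows a closed loop of radial distributions, and is reminiscent of the link between admissibility and recurrence in Brown (1971).

Section 2 defines the criteria, and Section 3 gives their distribution theory. Section 4 treats minimaxity, Section 5 treats the comparison with MVO, and Section 6 concludes. All proofs are in the appendices.

## 2 Convex Risk Measures and Portfolio Estimation

### 2.1 Population Portfolios

We observe i.i.d. returns on $N\ge3$ assets,
$$
r_i=\mu+\varepsilon_i,\qquad \varepsilon_i=\lambda_i\Sigma^{1/2}z_i,\qquad i=1,\dots,T.
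$$
Here $z_i\sim\mathsf N(0,I_N)$, $\Sigma\succ0$, and $\mu$ and $\mathbf 1$ are linearly independent. The radial variable $\lambda$ is positive, independent of $z$, and satisfies $\mathbb E\lambda^2<\infty$. We write $\mathcal L$ for the class of radial variables taking finitely many values.

Fix a target return $\mu_0$ and put $\nu=\mu-\mu_0\mathbf 1$. The Markowitz portfolio $w_*$ minimizes $w^\top\Sigma w$ subject to $w^\top\mathbf 1=1$ and $w^\top\nu=0$. A constant can be moved between $\lambda$ and $\Sigma$, and we choose it so that $w_*^\top\Sigma w_*=1$. Then
$$
X:=-w_*^\top\varepsilon=\lambda Z,\qquad \Sigma w_*=\mathbf 1+c\,\nu, \tag{2.1}
$$
where $Z$ is standard normal and independent of $\lambda$. The scalar $c$ is the index $c(\mu_0)$ of Zhou and Yuan. It vanishes exactly when $w_*$ is the global minimum-variance portfolio. Every pair $(\lambda,c)$ can occur, and we call such a pair a *market*.

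Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $q_L$ is the quantile function of $L$.

### 2.2 Risk Measures as Estimating Criteria

We work on a standard atomless probability space.

**Definition 2.1.** A *criterion* is a continuous, convex, law-invariant map $D:L^p\to[0,\infty)$, for some $1\le p<\infty$, that satisfies $D(L+a)=D(L)$ for $a\in\mathbb R$ and vanishes exactly on constants. It is *sublinear* if it is also positively homogeneous. It is *smooth* if it is Gateaux differentiable at $\lambda Z$ for every $\lambda\in\mathcal L$.

A finite law-invariant convex risk measure $\rho$ on $L^p$ gives the criterion $D=\rho-\mathbb E-\rho(0)$, provided this is positive on nonconstant losses. The proviso is automatic for coherent $\rho\ne\mathbb E$. We do not require monotonicity, so the variance and the continuous law-invariant deviation measures of Rockafellar, Uryasev and Zabarankin (2006) are included.

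Regard a vector in $\mathbb R^T$ as a random variable with $T$ equally likely outcomes, and write $\mathbb P_T$ for its average. Let $L_w=(-w^\top\varepsilon_i)_{i\le T}$ and $\hat\nu=\nu+\mathbb P_T\varepsilon$. The estimator is any measurable solution
$$
\hat w\in\arg\min\{D(L_w):\ w^\top\mathbf 1=1,\ w^\top\hat\nu=0\}. \tag{2.2}
$$
By translation invariance, it depends only on the observed returns. The constraint fixes the empirical mean, so (2.2) is equivalent to minimizing the empirical value of $\rho$. For $T>N$ the objective is almost surely coercive, and a solution exists.

We use three standard facts. Let $p'>1$ be the conjugate exponent and $\partial D(L)\subset L^{p'}$ the subdifferential.

**(F1)** We have $D(\mathbb E[L\mid\mathcal G])\le D(L)$ for every $\sigma$-field $\mathcal G$, and the convex conjugate of $D$ is law invariant (see Bellini et al., 2021). Hence the relation $\zeta\in\partial D(L)$ depends only on the joint law of $(L,\zeta)$. Also, a subgradient of the restriction of $D$ to $\mathbb R^T$ is a subgradient of $D$.

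**(F2)** Subdifferentials are nonempty and locally bounded in $L^{p'}$. Consequently, if $L_n\to L$ in $L^p$ and $\zeta_n\in\partial D(L_n)$ converges in probability to $\zeta$, then $\zeta_n\to\zeta$ in the weak-star topology and $\zeta\in\partial D(L)$.

**(F3)** Each $\zeta\in\partial D(L)$ has mean zero, satisfies $\mathbb E[\zeta L]\ge D(L)$, and is comonotone with $L$. To see this, apply the subgradient inequality at $L+a$, at $0$, and at variables with the same law as $L$.

### 2.3 Scores and the Oracle Benchmark

A *score* for $\lambda$ is a nondecreasing function $\psi$ with $\mathbb E\psi(X)=0$ and $\mathbb E[X\psi(X)]=1$. Since $X$ has a continuous distribution, (F3) shows that every $\zeta\in\partial D(X)$ defines a score through $\psi(X)=\zeta/\mathbb E[\zeta X]$. Let $\mathcal S_D(\lambda)$ be the set of scores obtained in this way. It is a singleton when $D$ is differentiable at $X$. Define
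$$
I(\psi;\lambda,c)=\mathbb E\big[\lambda^2(c+\psi(X))^2\big],
$$
$$
I_D(\lambda,c)=\inf_{\psi\in\mathcal S_D(\lambda)}I(\psi;\lambda,c),\qquad
I_*(\lambda,c)=\inf_{\text{all scores }\psi}I(\psi;\lambda,c).
$$

Two criteria play a special role. The variance has score $x/\mathbb E\lambda^2$ and coefficient
$$
J(\lambda,c)=c^2\,\mathbb E\lambda^2+\frac{\mathbb E\lambda^4}{(\mathbb E\lambda^2)^2}.
$$
The criterion $\operatorname{CVaR}_{1/2}-\mathbb E$ is the mean absolute deviation about the median. Its score is $\operatorname{sgn}(x)/\mathbb E|X|$, and its coefficient is
$$
I_{1/2}(\lambda,c)=\Big(b^2+\frac\pi2\Big)\frac{\mathbb E\lambda^2}{(\mathbb E\lambda)^2},\qquad b:=|c|\,\mathbb E\lambda. \tag{2.3}
$$

More generally, let $\rho_m=\int\operatorname{CVaR}_\alpha\,dm(\alpha)$ with $m$ supported in $[u,1-u]$, and let $\varphi$ be its spectral density. The corresponding criterion is smooth, with score $(\varphi\circ F_X-1)/\rho_m(X)$. Its coefficient is the functional $I(m;c)$ of Zhou and Yuan (2026); see the proof of their Theorem 5.4.

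Every score that is constant in both tails arises from such an $m$, by taking $\varphi\circ F_X=1+\psi/|\inf\psi|$. Truncating an arbitrary score, renormalizing, and applying dominated convergence gives
$$
I_*(\lambda,c)=\lim_{u\downarrow0}\ \min_{\operatorname{supp}m\subset[u,1-u]}I(m;c).
$$
Thus $I_*$ is the bound that their adaptive estimator approaches as $u\downarrow0$ (their Theorem 6.2).

Finally, the substitutions $\psi\mapsto\psi(\cdot/a)/a$ and $\psi\mapsto-\psi(-\,\cdot)$ give
$$
I_*(a\lambda,c/a)=I_*(\lambda,c)=I_*(\lambda,-c),\qquad a>0. \tag{2.4}
$$
The first equality also holds for $J$, and for $I_D$ when $D$ is sublinear. The index $b$ is unchanged by both operations.

## 3 General Distribution Theory

This section shows that $I_D$ governs the sampling error of (2.2).

### 3.1 An Exact Formula

Fix $\ell\in\mathbb R^N$ not proportional to $\mathbf 1$, and add the constraint $\ell^\top w=0$ to (2.2). Almost surely, the restricted problem has a solution $\tilde w$, a subgradient $g\in\mathbb R^T$ of $D$ at $L_{\tilde w}$, and multipliers satisfying
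$$
-\mathbb P_T[g\varepsilon]=t\mathbf 1+\gamma\hat\nu+\kappa\ell. \tag{3.1}
$$
Let $\mathcal F_\ell$ be generated by the $\lambda_i$ and by the variables $w^\top\varepsilon_i$ with $\ell^\top w=0$. The existence of $\kappa$ in (3.1) can be checked by testing against such $w$. We may therefore choose $(\tilde w,g,t,\gamma)$ to be $\mathcal F_\ell$-measurable, by measurable selection from a correspondence with closed graph.

**Theorem 3.1 (Finite-sample distribution).** *For every criterion and every $T>N$, almost surely*
$$
\mathbb P(\ell^\top\hat w>0\mid\mathcal F_\ell)\le\Phi(W)\le\mathbb P(\ell^\top\hat w\ge0\mid\mathcal F_\ell),
$$
*where*
$$
W=\frac{\sqrt T\,\ell^\top\Sigma^{-1}(t\mathbf 1+\gamma\nu)}{\big(\ell^\top\Sigma^{-1}\ell\cdot\mathbb P_T[\lambda^2(g+\gamma)^2]\big)^{1/2}} .
$$

Taking $\ell=a-y\mathbf 1$ gives $\mathbb P(a^\top\hat w>y)=\mathbb E\Phi(W)$ whenever $y$ is not an atom of $a^\top\hat w$. No curvature of $D$ appears in the formula.

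### 3.2 First-Order Behavior

Let $\mathcal T_*=\{d:d^\top\mathbf 1=d^\top\mu=0\}$. Define $P_\perp$ so that $P_\perp\Sigma$ is the $\Sigma$-orthogonal projection onto $\mathcal T_*$. Let $v_*$ be the vector $\Sigma$-orthogonal to $\mathcal T_*$ with $v_*^\top\mathbf 1=0$ and $v_*^\top\mu=1$.

**Theorem 3.2.** *Let $D$ be a criterion on $L^p$, and suppose $\mathbb E\lambda^p<\infty$. Then $\hat w\to w_*$ almost surely, and the following hold.*

*(i) For $d\in\mathcal T_*$ with $d^\top\Sigma d=1$, put $S_T=\sqrt T\,d^\top\Sigma(\hat w-w_*)$. For every $y>0$,*
$$
\liminf_{T\to\infty}\mathbb P(|S_T|\ge y)\ge2\bar\Phi\big(y/\sqrt{I_D(\lambda,c)}\big).
$$

*(ii) Suppose also that $D$ is Gateaux differentiable at $X$, that $\mathbb E\lambda^{2p}<\infty$, and that $|\zeta|\le C(1+|L|^{p-1})$ for all $L$ near $X$ and all $\zeta\in\partial D(L)$. Then*
$$
\sqrt T(\hat w-w_*)\xrightarrow{d}\mathsf N\big(0,\ \mathbb E[\lambda^2]\,v_*v_*^\top+I_D(\lambda,c)\,P_\perp\big).
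$$

The growth condition is automatic for $p=1$ and holds for the variance. Part (ii) therefore contains the limit laws in Propositions 4.1 and 4.2 of Zhou and Yuan (2026). Part (i) shows that $I_D$ never overstates the error. Our negative results about $I_D$ thus apply to the estimators themselves, even when these have no Gaussian limit. The criteria in Theorems 4.1(i) and 5.2 satisfy part (ii).

## 4 Minimax Risk Measures

### 4.1 The Minimax Criterion

For $b\ge0$, define the guaranteed efficiency of a criterion by
$$
\operatorname{eff}_b(D)=\inf\left\{\frac{I_*(\lambda,c)}{I_D(\lambda,c)}:\ \lambda\in\mathcal L,\ |c|\,\mathbb E\lambda=b\right\}.
$$
Using only finite mixtures avoids moment conditions and strengthens the upper bounds below. MVO has guarantee zero. Indeed, if $\lambda=n$ with probability $n^{-3}$ and $\lambda=1$ otherwise, then $J\to\infty$ while $I_{1/2}$ stays bounded.

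For $k\ge0$, let $\chi_k(z)=z$ for $z\le0$ and $\chi_k(z)=\max(z,k)$ for $z>0$. Put
$$
A(k)=\mathbb E[Z\chi_k(Z)]=\tfrac12+k\phi(0)+\bar\Phi(k),
$$
$$
B(k)=\mathbb E[\chi_k(Z)^2]=\tfrac12(1+k^2)+k\phi(k)-(k^2-1)\bar\Phi(k).
$$
The ratio $k/A(k)$ increases continuously from $0$ to $\sqrt{2\pi}$. Define
$$
G(b)=\begin{cases}B(k)/A(k)^2,& b=k/A(k)<\sqrt{2\pi},\\[2pt] b^2/2,& b\ge\sqrt{2\pi},\end{cases}
\qquad\quad \mathcal E(b)=\frac{G(b)}{b^2+\pi/2}.
$$

**Theorem 4.1 (Minimaxity of CVaR at level one half).**

*(i) In every market, $I_*(\lambda,c)\ge\mathcal E(b)\,I_{1/2}(\lambda,c)$, where $b=|c|\,\mathbb E\lambda$.*

*(ii) Every criterion satisfies $\operatorname{eff}_0(D)\le\mathcal E(0)=2/\pi$. Every smooth criterion satisfies $\operatorname{eff}_b(D)\le\mathcal E(b)$ for all $b\ge0$.*

The function $\mathcal E$ is continuous and positive. Numerically, its minimum is $0.3697$, near $b=1.78$.

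| $b$ | $0$ | $0.5$ | $1$ | $1.78$ | $\sqrt{2\pi}$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\mathcal E(b)$ | $0.637$ | $0.558$ | $0.440$ | $0.370$ | $0.400$ | $0.500$ |

By Corollary 5.3 of Zhou and Yuan (2026), $\operatorname{CVaR}_{1/2}$ is efficient in no market with $\lambda\in\mathcal L$. It nevertheless has the best guarantee. The theorem also measures the worst-case value of adaptation: a factor of $\pi/2$ in the covariance coefficient at the minimum-variance target, and about $2.70$ over all targets.

### 4.2 Criteria with Bounded Efficiency Loss

The least favorable markets are calm most of the time. Given $\Lambda\in\mathcal L$ with $\mathbb E\Lambda=1$, let
$$
\lambda_\delta=\Lambda\,\mathbb 1_H+\delta^2\,\mathbb 1_{H^c},\qquad \mathbb P(H)=\delta, \tag{4.1}
$$
where $H$, $\Lambda$ and $Z$ are independent. For a sublinear criterion, put
$$
\mathcal Q=\partial D(0),\qquad \omega=\sup_{\zeta\in\mathcal Q}\,(\operatorname{ess\,sup}\zeta-\operatorname{ess\,inf}\zeta).
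$$

**Proposition 4.2.** *Let $D$ be sublinear. Suppose that $I_D(\lambda,0)\le K^2\,\mathbb E\lambda^2/(\mathbb E\lambda)^2$ for some $K>0$ and every $\lambda$ with at most two values. Then $\omega<\infty$, and for every $\Lambda$ in (4.1),*
$$
\liminf_{\delta\downarrow0}\ \delta\,I_D(\lambda_\delta,0)\ge\frac\pi2\,\mathbb E\Lambda^2 .
$$

The right-hand side is the limit of $\delta I_{1/2}(\lambda_\delta,0)$, and it does not involve $K$. Any uniform guarantee, however weak, therefore prevents a criterion from improving on $\operatorname{CVaR}_{1/2}$ along (4.1).

**Corollary 4.3.** *Let $\rho\ne\mathbb E$ be a finite law-invariant coherent risk measure on $L^p$, and let $D=\rho-\mathbb E$. The following are equivalent: (a) $\operatorname{eff}_0(D)>0$; (b) $\inf_b\operatorname{eff}_b(D)>0$; (c) $\rho\le\operatorname{CVaR}_\alpha$ for some $\alpha<1$.*

**Remark 4.1.** No other CVaR level is minimax at $b=0$. Take $\Lambda=1$ in (4.1). The $\alpha$-quantile of $\lambda_\delta Z$ tends to zero, so the coefficient of $\operatorname{CVaR}_\alpha$ is asymptotic to $\pi\{\alpha^2+(1-\alpha)^2\}/\delta$. Meanwhile $I_*\le J\sim1/\delta$.

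## 5 Comparison with Sample Mean-Variance Optimization

### 5.1 Admissibility

The oracle is never worse than MVO. We now ask whether a fixed criterion can share this property and sometimes do better. A monotone risk measure cannot, since its scores are bounded below and the efficient Gaussian score is linear. The natural candidates are nonmonotone deviation measures, such as the normal-scores dispersion $\int_0^1q_L(v)\Phi^{-1}(v)\,dv$. The next result rules them out as well.

**Theorem 5.1 (Admissibility of MVO).** *Let $D$ be a criterion on $L^p$ with $I_D(\lambda,0)\le J(\lambda,0)$ for all $\lambda\in\mathcal L$. Then*
$$
I_D(\lambda,0)=J(\lambda,0)
$$
*for every radial variable $\lambda\in L^p$. If $D$ is differentiable at $\lambda Z$, then $I_D(\lambda,c)=J(\lambda,c)$ for every $c$.*

The proof tracks the ratio of a sublinear $D$ to the standard deviation. The hypothesis makes this ratio nonincreasing along the flow $\dot\lambda=\lambda^3$. Up to scale, the orbit of any finite mixture begins at the Gaussian law and ends at a Gaussian law with an atom at zero. The hypothesis also keeps the ratio constant as that atom is removed. The path closes up, so the ratio cannot have decreased anywhere.

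### 5.2 Dominance under a Density Bound

The loop just described passes through laws with arbitrarily high density at the center, and this is essential. For $M\ge1$, consider the condition
$$
\|\lambda\|_2\,\mathbb E[1/\lambda]\le M. \tag{5.1}
$$
It says that standardized portfolio returns have density at most $M\phi(0)$. For nonconstant $L\in L^2$ with standard deviation $\sigma(L)$, define
$$
\Delta(L)=\mathbb E\cos\frac{L-\mathbb EL}{\sigma(L)}-e^{-1/2},\qquad D_\eta(L)=\sigma(L)\sqrt{1-\eta\,\Delta(L)^4},
$$
and set $D_\eta=0$ on constants.

**Theorem 5.2.** *There is an absolute constant $\eta_0>0$ with the following property. For $M\ge1$ and $0<\eta\le\eta_0/M^2$, the map $D_\eta$ is a smooth sublinear criterion, and*
$$
I_{D_\eta}(\lambda,c)\le J(\lambda,c)
$$
*in every market satisfying (5.1) and $\mathbb E\lambda^4<\infty$. The inequality is strict unless returns are Gaussian.*

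The improvement can be small. The purpose of the construction is to show that Theorem 5.1 fails on every class (5.1) with $M>1$.

## 6 Conclusion

The benefit of learning the risk criterion cannot be reproduced by a better fixed choice. At the minimum-variance target, no law-invariant convex criterion guarantees more than $2/\pi$ of the oracle efficiency, and none improves uniformly on MVO. If the criterion must be fixed, $\operatorname{CVaR}_{1/2}$ has the best worst-case efficiency.

Three limitations remain. At nonzero $c$, our minimax and admissibility conclusions require differentiability. The least favorable markets are extreme, and the minimax value under (5.1) is unknown. Finally, our efficiency comparisons hold $N$ fixed, although Theorem 3.1 is valid whenever $T>N$.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Both $\hat w$ and $\tilde w$ are feasible for (2.2). The subgradient inequality and (3.1) give
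$$
0\ge D(L_{\hat w})-D(L_{\tilde w})\ge(\hat w-\tilde w)^\top(t\mathbf 1+\gamma\hat\nu+\kappa\ell)=\kappa\,\ell^\top\hat w .
$$
Therefore
$$
\{\ell^\top\hat w>0\}\subset\{\kappa\le0\},\qquad \{\kappa<0\}\subset\{\ell^\top\hat w\ge0\}. \tag{A.1}
$$

Put $s^2=\ell^\top\Sigma^{-1}\ell$ and $\xi_i=\ell^\top\Sigma^{-1/2}z_i$. The covariance of $\xi_i$ with $w^\top\Sigma^{1/2}z_i$ is $\ell^\top w$. Hence the $\xi_i$ are i.i.d. $\mathsf N(0,s^2)$ and independent of $\mathcal F_\ell$. Multiplying (3.1) by $\ell^\top\Sigma^{-1}$ yields
$$
s^2\kappa=-\ell^\top\Sigma^{-1}(t\mathbf 1+\gamma\nu)-\mathbb P_T[(g+\gamma)\lambda\xi].
$$
Given $\mathcal F_\ell$, the last term is centered normal with variance $s^2\,\mathbb P_T[\lambda^2(g+\gamma)^2]/T$. This variance is positive, because $L_{\tilde w}$ is nonconstant and so, by (F3), is $g$. Thus both $\{\kappa<0\}$ and $\{\kappa\le0\}$ have conditional probability $\Phi(W)$. Now apply (A.1). ∎

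### A.2 Proof of Theorem 3.2

Fix $d$ as in (i) and $y\in\mathbb R$. Apply Theorem 3.1 with $\ell_T=\Sigma d-y\mathbf 1/\sqrt T$. By (2.1), $d^\top\Sigma w_*=0$, so $\sqrt T\,\ell_T^\top\hat w=S_T-y$. Since $d$ is orthogonal to $\mathbf 1$ and $\nu$,
$$
W_T=\frac{-y\,\mathbf 1^\top\Sigma^{-1}(t_T\mathbf 1+\gamma_T\nu)}{\big\{(1+O(T^{-1}))\,\mathbb P_T[\lambda^2(g_T+\gamma_T)^2]\big\}^{1/2}}. \tag{A.2}
$$

**Consistency.** Almost surely, the empirical law of $(\lambda_i,\varepsilon_i)$ converges weakly, together with its moments of order $p$ (order $2p$ in part (ii)). Fix such a sample path. By Skorokhod's theorem, we can realize these empirical laws as variables $(\lambda^{(T)},\varepsilon^{(T)})$ converging to $(\lambda,\varepsilon)$ almost surely and in $L^p$ (respectively $L^{2p}$).

The convex functions $w\mapsto D(-w^\top\varepsilon^{(T)})$ converge pointwise, hence locally uniformly, to $D(\|\Sigma^{1/2}w\|X)$. This limit is strictly increasing in $\|\Sigma^{1/2}w\|$. The constraint vectors converge to $\mathbf 1,\nu,\Sigma d$, which are linearly independent. With or without the third constraint, the limiting problem has the unique solution $w_*$. By convexity, $\hat w\to w_*$ and $\tilde w_T\to w_*$. In particular, $L_T:=-\tilde w_T^\top\varepsilon^{(T)}\to X$ almost surely and in $L^p$.

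**Convergence of subgradients.** View $g_T$ as a random variable in $\partial D(L_T)$. By comonotonicity,
$$
(L_T,g_T)=(q_{L_T}(U_T),q_{g_T}(U_T))
$$
for uniform variables $U_T$. Since $F_X$ is continuous, $U_T\to F_X(X)$ almost surely. The monotone functions $q_{g_T}$ are bounded in $L^1$ by (F2). Helly's theorem then shows that every subsequence has a further subsequence along which $g_T$ converges almost surely. By (F2), the limit has the form $\beta\psi(X)$ with $\beta>0$ and $\psi\in\mathcal S_D(\lambda)$.

Gaussian conditioning gives $\mathbb E[-\varepsilon\mid X]=X\Sigma w_*$. Along the subsequence, the left side of (3.1) therefore converges to $\beta\Sigma w_*=\beta(\mathbf 1+c\nu)$. Linear independence gives $t_T\to\beta$ and $\gamma_T\to c\beta$. The numerator of (A.2) tends to $-y\beta$, and Fatou's lemma gives
$$
\liminf\ \mathbb P_T[\lambda^2(g_T+\gamma_T)^2]\ge\beta^2I(\psi;\lambda,c). \tag{A.3}
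$$
Thus $\limsup|W_T|\le|y|/\sqrt{I_D(\lambda,c)}$ almost surely. Applying Theorem 3.1 at $y$ and at $-y$ proves (i).

**Asymptotic normality.** Under the conditions of (ii), $\beta$ and $\psi$ are unique. The growth condition makes $(\lambda^{(T)})^2(g_T+\gamma_T)^2$ uniformly integrable. Hence (A.3) holds as a limit with equality, and $W_T\to-y/\sqrt{I_D}$ almost surely.

Let $M_T=-\sqrt T\,w_*^\top\mathbb P_T\varepsilon$, which converges in law to $\mathsf N(0,\mathbb E\lambda^2)$. The vector $w_*+yd/\sqrt T$ is orthogonal to $\ell_T$, so $M_T$ differs by $o_p(1)$ from an $\mathcal F_{\ell_T}$-measurable variable. The conditional bounds in Theorem 3.1 give, for all $x$ and $y$,
$$
\limsup\mathbb P(S_T>y,\ M_T\le x)\le\bar\Phi\Big(\frac y{\sqrt{I_D}}\Big)\Phi\Big(\frac x{\|\lambda\|_2}\Big)\le\liminf\mathbb P(S_T\ge y,\ M_T\le x).
$$
So $(S_T,M_T)$ converges to a pair of independent normal variables. The constraints and consistency imply
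$$
\sqrt T(\hat w-w_*)=\sqrt T\,P_\perp\Sigma\hat w+v_*M_T+o_p(1).
$$
For $a\in\mathbb R^N$, choose $d$ so that $P_\perp a$ is a multiple of $d$, and note that $P_\perp\Sigma P_\perp=P_\perp$. The Cramér–Wold theorem now gives (ii). ∎

## Appendix B. Proofs for Section 4

We write $\psi_{\rm o}$ and $\psi_{\rm e}$ for the odd and even parts of $\psi$. For sublinear $D$, convex duality and (F1) show that $\mathcal Q$ is law invariant and that
$$
D(L)=\max_{\zeta\in\mathcal Q}\mathbb E[\zeta L]=\max_{\zeta\in\mathcal Q}\int_0^1q_\zeta\,q_L . \tag{B.1}
$$
The subgradients at $L$ are the maximizers in the first expression. In particular, $D(X)\psi(X)\in\mathcal Q$ for $\psi\in\mathcal S_D(\lambda)$. Three auxiliary lemmas are proved in Section B.5.

### B.1 Proof of Theorem 4.1(i)

By (2.4), assume $\mathbb E\lambda=1$ and $c=b\ge0$. Let $\tilde{\mathbb E}$ denote expectation under the probability measure with density $\lambda^2/\mathbb E\lambda^2$. Under this measure, $Z$ is still standard normal and independent of $\lambda$. By (2.3), we must show that
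$$
\tilde{\mathbb E}(b+\psi(X))^2\ge G(b)
$$
for every score for which the left side is finite.

**The odd part.** The function $a(s)=\mathbb E[|Z|\,\psi_{\rm o}(s|Z|)]$ is nondecreasing, and $\mathbb E[\lambda a(\lambda)]=1$. Chebyshev's association inequality under the probability measure $\lambda\,d\mathbb P$ gives $\mathbb E[\lambda^2a(\lambda)]\ge\mathbb E\lambda^2$. Equivalently,
$$
\tilde{\mathbb E}[Z\psi_{\rm o}(X)]\ge1. \tag{B.2}
$$

**The even part.** Let $x_1=\inf\{x>0:\psi_{\rm e}(x)>0\}\in[0,\infty]$, and define
$$
h(x)=\min\{\psi_{\rm e}(x),0\}\,\mathbb 1\{|x|>x_1\},\qquad Y=b+\psi_{\rm o}(X)+h(X).
$$
We claim that
$$
Y\ge b\ \text{ on }\{Z>0\},\qquad \tilde{\mathbb E}Y^2\le\tilde{\mathbb E}(b+\psi(X))^2. \tag{B.3}
$$
For the first assertion, note that $\psi_{\rm o}\ge0$ on $(0,\infty)$. If $x>x_1$, some $x'\in(0,x)$ has $\psi_{\rm e}(x')>0$, and so $\psi(x)\ge\psi(x')>0$. Hence $\psi_{\rm o}(x)+h(x)=\min\{\psi(x),\psi_{\rm o}(x)\}\ge0$.

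For the second assertion, let $f=\psi_{\rm e}-h$. This function is nonpositive for $0<|x|<x_1$ and nonnegative for $|x|>x_1$. Moreover, $\mathbb Ef(X)=-\mathbb Eh(X)\ge0$. The function $\tau(x)=\mathbb E[\lambda^2\mid X=x]$ is even and nondecreasing in $|x|$, because centered normal laws have monotone likelihood ratio in $|x|$. If $0<x_1<\infty$, it follows that
$$
\mathbb E[\tau(X)f(X)]\ge\tau(x_1)\,\mathbb Ef(X)\ge0.
$$
If $x_1=0$ then $f(X)\ge0$, and if $x_1=\infty$ then $f(X)=0$ almost surely. In all cases $\tilde{\mathbb E}h(X)\le\tilde{\mathbb E}\psi_{\rm e}(X)$. Since $h^2\le\psi_{\rm e}^2$, and odd and even functions of $X$ are orthogonal, (B.3) follows.

**The bound.** The first part of (B.3) gives $\tilde{\mathbb E}Y^2\ge b^2/2$, which settles the case $b\ge\sqrt{2\pi}$.

Otherwise, write $b=k/A(k)$. The difference $\chi_k(z)-z$ is nonnegative and vanishes outside $(0,k)$, where $\chi_k=k$. Hence $k\,\mathbb E[\chi_k(Z)-Z]=B(k)-A(k)$. By (B.2) and (B.3),
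$$
\tilde{\mathbb E}[Y\chi_k(Z)]\ge1+b\,\mathbb E[\chi_k(Z)-Z]=\frac{B(k)}{A(k)}.
$$
Cauchy–Schwarz gives $\tilde{\mathbb E}Y^2\ge B(k)/A(k)^2=G(b)$. ∎

### B.2 Proof of Proposition 4.2

**Finiteness of $\omega$.** Let $H$ be independent of $Z$, with probability $\delta\in(0,1)$. For $s\in[\delta,1]$, put $\lambda=\mathbb 1_H+s\mathbb 1_{H^c}$ and $h(s)=D(\lambda Z)$. By Lemma B.2 and Cauchy–Schwarz, for almost every $s$ and every $\psi\in\mathcal S_D(\lambda)$,
$$
1-s\frac{h'(s)}{h(s)}=\mathbb E[Z\psi(Z);H]\le\sqrt{\delta\,I(\psi;\lambda,0)}.
$$
Take the infimum over $\psi$. Since $\mathbb E\lambda^2\le\delta+s^2$ and $\mathbb E\lambda\ge s$, the hypothesis bounds the left side by $K(\delta/s+\sqrt\delta)$. Dividing by $s$ and integrating over $[\delta,1]$ gives
$$
\log\frac{h(\delta)}{\delta\,h(1)}\le K\big(1+\sqrt\delta\log(1/\delta)\big)\le2K.
$$
By (F1), it follows that
$$
D(Z\mathbb 1_H)\le h(\delta)\le e^{2K}D(Z)\,\delta. \tag{B.4}
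$$

For $Y=\Lambda Z$, formula (B.1) gives
$$
\frac{D(Y\mathbb 1_H)}{\delta}=\sup_{\zeta\in\mathcal Q}\int_0^{1/2}q_Y(1-v)\,\{q_\zeta(1-\delta v)-q_\zeta(\delta v)\}\,dv.
$$
Each integrand increases as $\delta\downarrow0$. By monotone convergence and an exchange of suprema,
$$
\lim_{\delta\downarrow0}\frac{D(Y\mathbb 1_H)}{\delta}=\frac\omega2\,\mathbb E|Y|. \tag{B.5}
$$
Taking $\Lambda=1$ and using (B.4) shows that $\omega<\infty$. Also $\omega>0$, since $D$ is not identically zero.

**The limiting score.** Elements of $\mathcal Q$ have mean zero, so they are bounded by $\omega$. Thus $D$ is $\omega$-Lipschitz for the $L^1$ norm, and (B.5) gives $D(\lambda_\delta Z)\sim\delta\,\omega\,\mathbb E|Y|/2$.

Choose any $\psi^\delta\in\mathcal S_D(\lambda_\delta)$. Its oscillation is at most $\omega/D(\lambda_\delta Z)$, so uniformly in $x>0$,
$$
0\le\delta\,\psi^\delta_{\rm o}(x)\le\frac{1+o(1)}{\mathbb E|Y|}.
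$$
The event $H^c$ contributes $O(\delta)$ to the normalization of the score. Hence
$$
\mathbb E\big[|Y|\,\delta\,\psi^\delta_{\rm o}(|Y|)\big]=1+O(\delta).
$$
The last two displays force $\delta\,\psi^\delta_{\rm o}(|Y|)\to1/\mathbb E|Y|=\sqrt{\pi/2}$ in probability. Therefore
$$
\delta\,I(\psi^\delta;\lambda_\delta,0)\ge\mathbb E\big[\Lambda^2\{\delta\,\psi^\delta_{\rm o}(Y)\}^2\big]\to\frac\pi2\,\mathbb E\Lambda^2. \qquad ∎
$$

### B.3 Proof of Theorem 4.1(ii)

Assume $\operatorname{eff}_b(D)>0$, since otherwise there is nothing to prove. By Lemma B.1 and (2.4), replacing $D$ by $\bar D$ does not decrease $\operatorname{eff}_b$ and preserves uniqueness of scores. We may thus assume that $D$ is sublinear.

If $b=0$, or if the score is unique, averaging over the two signs of $c$ gives
$$
\max_\pm I_D(\lambda,\pm c)\ge c^2\,\mathbb E\lambda^2+I_D(\lambda,0),\qquad c=b/\mathbb E\lambda,\quad\lambda\in\mathcal L. \tag{B.6}
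$$
The left side is at most $I_{1/2}(\lambda,c)/\operatorname{eff}_b(D)$. By (2.3), the hypothesis of Proposition 4.2 holds.

Along (4.1), $\mathbb E\lambda_\delta\sim\delta$ and $\mathbb E\lambda_\delta^2\sim\delta\,\mathbb E\Lambda^2$. With $c_\delta=b/\mathbb E\lambda_\delta$, that proposition and (B.6) give
$$
\liminf_{\delta\downarrow0}\ \delta\max_\pm I_D(\lambda_\delta,\pm c_\delta)\ge\Big(b^2+\frac\pi2\Big)\mathbb E\Lambda^2.
$$
Since $I_*$ is even in $c$, every pair $(\Lambda,\psi_0)$ allowed in Lemma B.3 yields
$$
\operatorname{eff}_b(D)\le\frac1{b^2+\pi/2}\cdot\frac{\mathbb E[\Lambda^2(b+\psi_0(\Lambda Z))^2]}{\mathbb E\Lambda^2}. \tag{B.7}
$$

If $b=k/A(k)$, take $\Lambda=1$ and $\psi_0=(\chi_k-k)/A(k)$. Then $b+\psi_0=\chi_k/A(k)$, and the last ratio in (B.7) equals $G(b)$.

If $b\ge\sqrt{2\pi}$, let $\Lambda=n$ with probability $n^{-3/2}$, and choose its other value so that $\mathbb E\Lambda=1$. For $\beta\in[0,b]$, take
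$$
\psi_0(x)=-b\,\mathbb 1\{x<-\sqrt n\}-\beta\,\mathbb 1\{-\sqrt n\le x<0\}.
$$
At $\beta=b$, the quantity $\mathbb E[\Lambda Z\psi_0(\Lambda Z)]$ equals $b\phi(0)\ge1$. At $\beta=0$, it tends to zero as $n\to\infty$. For large $n$, some $\beta$ therefore makes it equal to one. The value $\Lambda=n$ carries a fraction tending to one of $\mathbb E\Lambda^2$, so the last ratio in (B.7) tends to $b^2/2=G(b)$. ∎

### B.4 Proof of Corollary 4.3

Clearly (b) implies (a). If (a) holds, Proposition 4.2 gives $\omega<\infty$. Together with monotonicity of $\rho$, this gives $0\le1+\zeta\le1+\omega$ for $\zeta\in\mathcal Q$. The dual set of $\operatorname{CVaR}_\alpha$ consists of all densities bounded by $1/(1-\alpha)$, so (c) holds with $1/(1-\alpha)=1+\omega$.

If (c) holds, then $\mathcal Q$ is bounded in $L^\infty$. Conditioning on the sign of $X$ in (F1) gives $D(X)\ge\mathbb E|X|\,D(\operatorname{sgn}Z)$. Thus every $\psi\in\mathcal S_D(\lambda)$ is bounded by $C/\mathbb E\lambda$, with $C$ independent of $\lambda$. Hence
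$$
I_D(\lambda,c)\le(b+C)^2\,\frac{\mathbb E\lambda^2}{(\mathbb E\lambda)^2}\le C'\,I_{1/2}(\lambda,c).
$$
Since $\inf_b\mathcal E(b)>0$, Theorem 4.1(i) gives (b). ∎

### B.5 Auxiliary Lemmas

**Lemma B.1.** *For a criterion $D$, let $\bar D(L)=\inf\{s>0:D(L/s)\le1\}$. Then $\bar D$ is a sublinear criterion, and $\mathcal S_{\bar D}(\lambda)=\mathcal S_D(\lambda)$ whenever $D(\lambda Z)=1$. Consequently, $I_{\bar D}(\lambda,c)=I_D(a\lambda,c/a)$ with $a=1/\bar D(\lambda Z)$.*

*Proof.* The map $\bar D$ is the gauge of $\{D\le1\}$, a closed convex neighborhood of zero. It inherits law invariance and translation invariance. It vanishes only on constants, because $D(sL)\ge sD(L)$ for $s\ge1$. Also, $D(X)=1$ if and only if $\bar D(X)=1$. At such a point, the normal cone of $\{D\le1\}=\{\bar D\le1\}$ is generated by either subdifferential, since zero is strictly feasible. The normalized subgradients therefore agree. The last assertion follows by scaling. ∎

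**Lemma B.2.** *Let $D$ be sublinear, and let $s\mapsto\lambda_s$ be a continuously differentiable path of radial variables in $L^p$, independent of $Z$. Then $\log D(\lambda_sZ)$ is locally Lipschitz. Wherever it is differentiable,*
$$
\frac d{ds}\log D(\lambda_sZ)=\mathbb E[\dot\lambda_s\,Z\,\psi(\lambda_sZ)]\qquad\text{for every }\psi\in\mathcal S_D(\lambda_s).
$$

*Proof.* The map $D$ is Lipschitz on $L^p$ and positive along the path. If $\zeta\in\partial D(\lambda_sZ)$, then $s'\mapsto D(\lambda_{s'}Z)-\mathbb E[\zeta\lambda_{s'}Z]$ is minimized at $s'=s$. Its derivative there must vanish. Divide by $D(\lambda_sZ)=\mathbb E[\zeta\lambda_sZ]$. ∎

**Lemma B.3.** *Let $\lambda_\delta$ be as in (4.1). Let $\psi_0$ be nondecreasing, with at most linear growth, $\psi_0(0+)=0$ and $\mathbb E[\Lambda Z\psi_0(\Lambda Z)]=1$. Then*
$$
\limsup_{\delta\downarrow0}\ \delta\,I_*(\lambda_\delta,b/\mathbb E\lambda_\delta)\le\mathbb E[\Lambda^2(b+\psi_0(\Lambda Z))^2].
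$$

*Proof.* Put $X_\delta=\lambda_\delta Z$. For each fixed $z$, the number $\delta+\delta^2z$ tends to zero from above. Dominated convergence gives
$$
m_\delta:=\mathbb E\psi_0(X_\delta+\delta)\to0,\qquad n_\delta:=\mathbb E[X_\delta\psi_0(X_\delta+\delta)]\sim\delta.
$$
The function $\psi(x)=\{\psi_0(x+\delta)-m_\delta\}/n_\delta$ is a score for $\lambda_\delta$. In $\delta\,I(\psi;\lambda_\delta,b/\mathbb E\lambda_\delta)$, the event $H^c$ contributes $O(\delta^3)$. The contribution of $H$ converges to the stated bound. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5.1

To prove the conclusion at a given $\lambda$, apply Lemma B.1 to $D/D(\lambda Z)$. The resulting sublinear criterion has the same scores at $\lambda$. It also inherits the hypothesis, because $J(\cdot,0)$ is scale invariant. We may therefore assume that $D$ is sublinear.

For $\lambda\ge0$ independent of $Z$ and not identically zero, define the scale-invariant ratio
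$$
R(\lambda)=D(\lambda Z)/\|\lambda\|_2 .
$$

**Monotonicity along a flow.** Fix $\lambda\in\mathcal L$ with largest value $\bar\lambda$, and put
$$
\lambda_s=(\lambda^{-2}-2s)^{-1/2},\qquad -\infty<s<\tfrac12\bar\lambda^{-2}.
$$
Then $\lambda_s\in\mathcal L$ and $\dot\lambda_s=\lambda_s^3$. By Lemma B.2, Cauchy–Schwarz and the hypothesis, for almost every $s$,
$$
\frac d{ds}\log D(\lambda_sZ)\le\sqrt{I_D(\lambda_s,0)\,\mathbb E\lambda_s^4}\le\frac{\mathbb E\lambda_s^4}{\mathbb E\lambda_s^2}=\frac d{ds}\log\|\lambda_s\|_2.
$$
Thus $R(\lambda_s)$ is nonincreasing. The variable $\lambda_s/\max\lambda_s$ converges uniformly to $1$ at the left end of the interval, and to $\mathbb 1\{\lambda=\bar\lambda\}$ at the right end. By continuity,
$$
R(1)\ge R(\lambda)\ge R(\mathbb 1\{\lambda=\bar\lambda\}). \tag{C.1}
$$

**Closing the loop.** Let $H$ be independent of $Z$, with probability $\delta\in(0,1)$, and write $R_\delta=R(\mathbb 1_H)$. We show that $R_\delta=R(1)$.

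Consider $\lambda=\mathbb 1_H+s\mathbb 1_{H^c}$ as $s\downarrow0$. Then $J(\lambda,0)\to1/\delta$. The hypothesis provides scores $\psi_s\in\mathcal S_D(\lambda)$ with
$$
\limsup_{s\downarrow0}\ \delta\,\mathbb E\psi_s(Z)^2\le1/\delta.
$$
The variables $\psi_s(\lambda Z)$ are bounded in $L^{p'}$, since $D(\lambda Z)\to D(Z\mathbb 1_H)>0$. Their normalization therefore gives $\delta\,\mathbb E[Z\psi_s(Z)]=1+O(s)$. Expanding the square yields
$$
\mathbb E(\psi_s(Z)-Z/\delta)^2\to0.
$$
The functions $\psi_s$ are monotone, so $\psi_s(z)\to z/\delta$ locally uniformly. Hence $\psi_s(\lambda Z)\to Z\mathbb 1_H/\delta$ almost surely, on $H^c$ as well as on $H$. By (F2),
$$
R_\delta\,Z\mathbb 1_H/\sqrt\delta\in\mathcal Q.
$$

Let $q_\delta$ be the quantile function of $Z\mathbb 1_H$. For a single uniform variable $U$, put $Y_\delta=q_\delta(U)/\sqrt\delta$. Then $\|Y_\delta\|_2=1$ and $D(Y_\delta)=R_\delta$. By law invariance, $R_\delta Y_\delta\in\mathcal Q$. So (B.1) gives, for all $\delta,\delta'\in(0,1)$,
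$$
R_{\delta'}\ge R_\delta\,\mathbb E[Y_\delta Y_{\delta'}]=R_\delta\big(1-\tfrac12\|Y_\delta-Y_{\delta'}\|_2^2\big). \tag{C.2}
$$
For $v<1/2$, we have $q_\delta(1-v)=\bar\Phi^{-1}(\min\{v/\delta,1/2\})$. Its derivative in $\delta$ is bounded by
$$
\delta^{-1}\sup_{x\ge0}\bar\Phi(x)/\phi(x)=\delta^{-1}\sqrt{\pi/2}.
$$
By symmetry, $\delta\mapsto Y_\delta$ is therefore locally Lipschitz in $L^2$. Using (C.2) in both directions gives $|\log R_\delta-\log R_{\delta'}|=O(|\delta-\delta'|^2)$ locally. Thus $R_\delta$ is constant, and letting $\delta\uparrow1$ shows that $R_\delta=R(1)$.

**Identification of the score.** By (C.1), we now have
$$
D(\lambda Z)=D(Z)\,\|\lambda\|_2 \tag{C.3}
$$
for $\lambda\in\mathcal L$. By continuity, this extends to every radial variable $\lambda\in L^p$.

Fix such a $\lambda$ and $\psi\in\mathcal S_D(\lambda)$. Differentiate (C.3) along $\lambda+s\lambda^3\mathbb 1\{\lambda\le n\}$ at $s=0$. Lemma B.2 gives
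$$
\mathbb E[\lambda^2X\psi(X);\lambda\le n]=\mathbb E[\lambda^4;\lambda\le n]/\mathbb E\lambda^2.
$$
Expand the square on $\{\lambda\le n\}$ and let $n\to\infty$ to obtain
$$
I(\psi;\lambda,0)=J(\lambda,0)+\mathbb E\big[\lambda^2(\psi(X)-X/\mathbb E\lambda^2)^2\big]. \tag{C.4}
$$
Hence $I_D(\lambda,0)\ge J(\lambda,0)$.

For $\lambda\in\mathcal L$, the hypothesis and (C.4) show that a minimizing sequence of scores converges in probability to $X/\mathbb E\lambda^2$. By (F2), $D(Z)X/\|\lambda\|_2\in\mathcal Q$. Approximation by elements of $\mathcal L$, with (F2) again, extends this membership to every radial variable $\lambda\in L^p$. By (C.3), this element of $\mathcal Q$ is a subgradient at $X$. Thus $\mathcal S_D(\lambda)$ contains the score of the variance, and contains no other score if $D$ is differentiable at $X$. Both conclusions follow. ∎

### C.2 Proof of Theorem 5.2

Below, $C$ denotes an absolute constant that may change from line to line. We take $\eta_0\le1$. Note that $|\Delta|\le1/2$, because $1-x^2/2\le\cos x\le1$.

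**Convexity.** Work in the mean-zero subspace of $L^2$, and write $U=L/\sigma(L)$. The gradient of $\sigma^2\Delta^4$ is
$$
\sigma\Big\{2\Delta^4U-4\Delta^3\big(\sin U-\mathbb E\sin U-\mathbb E[U\sin U]\,U\big)\Big\}. \tag{C.5}
$$
The expression in braces is a bounded Lipschitz function of $U$ on the unit sphere, with absolute constants. Hence (C.5), extended by zero at the origin, is $C$-Lipschitz in $L$. The gradient of $\sigma^2$ is $2L$, so $D_\eta^2=\sigma^2-\eta\sigma^2\Delta^4$ is convex when $\eta_0$ is small. A nonnegative convex function that is homogeneous of degree two has a sublinear square root.

Thus $D_\eta$ is a sublinear criterion. It is differentiable at every nonconstant $L$, and (C.5) verifies the growth condition of Theorem 3.2(ii) with $p=2$.

**The covariance coefficient.** Scale so that $V=\lambda^2$ has mean one, and put $K=\mathbb EV^2\ge1$. Then $\Delta=\mathbb Ee^{-V/2}-e^{-1/2}\ge0$. By (C.5), the score is
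$$
\psi(x)=x+\theta(\sin x-ax),\qquad a=\mathbb E[Ve^{-V/2}],\qquad \theta=\frac{2\eta\Delta^3}{1-\eta\Delta^4}\le4\eta\Delta^3.
$$
Here we used $\mathbb E[X\sin X\mid\lambda]=Ve^{-V/2}$. The same identity, together with $\mathbb E[V(K-V)]=0$, gives
$$
\Gamma:=-\mathbb E[VX(\sin X-aX)]=\mathbb E\big[V(K-V)(e^{-V/2}-e^{-K/2})\big].
$$
The last integrand is nonnegative. Since $\psi$ is odd and $|\sin x-ax|\le2|x|$,
$$
I_{D_\eta}(\lambda,c)-J(\lambda,c)\le-2\theta\Gamma+4\theta^2K. \tag{C.6}
$$

**A uniform estimate.** We claim that
$$
\Delta^3K\le CM^2\Gamma. \tag{C.7}
$$
Suppose first that $K\le4$, and let $S=\min\{|V-K|,(V-K)^2\}$. Then $\mathbb E[VS]\le C\Gamma$. The tangent line to $e^{-v/2}$ at $v=K$ lies below the function, and at $v=V$ it lies within $S/2$ of it. Since $\mathbb EV=1$, this gives $\Delta\le\mathbb ES/2$. By Hölder's inequality and $S\le V+4$,
$$
(\mathbb ES)^3\le\mathbb E[VS]\,\big(\mathbb E[S/\lambda]\big)^2\le C\Gamma(1+4M)^2.
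$$
This proves (C.7) in the first case.

Suppose next that $K>4$. Then
$$
\Gamma\ge\tfrac12K(e^{-1}-e^{-2})\,\mathbb E[V;V\le2].
$$
Markov's and Hölder's inequalities give
$$
\tfrac12\le\mathbb P(V\le2)\le\mathbb E[V;V\le2]^{1/3}M^{2/3}.
$$
Hence $K\le CM^2\Gamma$, and (C.7) holds again.

For $\eta_0$ small enough, (C.7) gives $4\theta K\le16\eta\Delta^3K\le\Gamma$. By (C.6),
$$
I_{D_\eta}(\lambda,c)-J(\lambda,c)\le-\theta\Gamma.
$$
Both $\theta$ and $\Gamma$ are positive unless $\lambda$ is constant. ∎
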